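\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LoRA}{\texttt{LoRA}}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\RDP}{\texttt{RDP}}
\newcommand{\tCDP}{\texttt{tCDP}}
\newcommand{\SGD}{\texttt{SGD}}

\title{Random Sketching Is Private by a Power Series,\\ but \LoRA{} Does Not Inherit the Guarantee}
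\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Low-rank adaptation (\LoRA) multiplies gradients by a random matrix. \citet{mf} bound the R\'enyi privacy loss of Gaussian sketching and deduce that \LoRA{} is differentially private by design. We give a short proof of their sketching bound, in full generality, from one scalar Gaussian integral and one power series. The proof also removes a factor that can be as large as the dimension. Their statement about \LoRA{} itself cannot be proved, because it is false. Building on \citet{hu}, we show that it fails under all of its hypotheses. A second example shows that withholding the random matrix does not rescue it. We then prove the claimed bound, again without the dimension factor, for sketches of gradients that are computed independently of the sketching matrix.

\section{Introduction}
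Pretrained language models are often fine-tuned on sensitive records. A popular way to do so is \LoRA{} \citep{lora}, which adds a low-rank product $\bB_\ell\bA_\ell$ to selected weight matrices $\bW_\ell$, the \emph{adapters}. If $\bA_\ell$ is Gaussian and frozen, each update of $\bB_\ell$ is a gradient multiplied by $\bA_\ell^\top$. Gaussian projections are known to provide differential privacy (\DP) for well-conditioned inputs \citep{blocki}, so one may hope that such training needs no added noise.

\citet{mf} pursue this idea in two steps. Their \emph{sketching lemma} bounds the R\'enyi divergence between Gaussian sketches of two matrices that are close in Frobenius norm. Their \emph{\LoRA{} lemma} transfers the bound to the fine-tuned model. The first step carries most of the technical work. Its proof splits a covariance difference into positive and negative parts, applies the matrix determinant lemma four times, and estimates the spectra of three auxiliary matrices. This leads to our question:

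\begin{center}
\emph{How little is needed to prove that sketching is private, and how much of it applies to \LoRA?}
\end{center}

In suitable coordinates, the divergence is a power series with nonnegative coefficients, and the Frobenius norm controls every term. This settles the first step. The second step is invalid, so we do not obtain the \LoRA{} lemma as it was stated. Our contributions are the following:

\begin{itemize}
\item We prove the sketching lemma under its original hypotheses, without determinants or a case split on signs. Its rank factor $\tau\le n$ is replaced by $1$ (Lemma~\ref{lem:sketch}).
\item We prove the bound claimed for \LoRA, with the same parameter $\Gamma$ and with $\tau=1$, for sketched gradients of ordinary \SGD{} (Lemma~\ref{lem:sgd}). The concentrated \DP{} guarantee follows from the same series (Corollary~\ref{cor:tcdp}).
\item We show that \LoRA{} differs from this mechanism in two ways, and that each one alone destroys the guarantee (Lemmas~\ref{lem:merged} and~\ref{lem:adaptive}). With added noise, a different guarantee does hold (Lemma~\ref{lem:noise}).
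\end{itemize}

\section{Related Work}
\citet{blocki} showed that the Johnson--Lindenstrauss transform can preserve privacy, and \citet{sheffet} developed this for regression. For a data-dependent matrix $\bQ(\cD)\in\R^{n\times m}$, the mechanism in question is
\begin{equation}\label{eq:sketch}
\cM(\cD)=\bQ(\cD)\bA^\top+\bZ,\qquad
\bA\sim\cN(0,\sigma_A^2\I_{r\times m}),\quad
\bZ\sim\cN(0,\sigma_g^2\I_{n\times r}),
\end{equation}
where $\bA$ and $\bZ$ are independent, $\sigma_A>0$ and $\sigma_g\ge0$. \citet{lev25} derived the R\'enyi curve used below for the case in which one column of $\bQ$ is set to zero, which changes the covariance by a matrix of rank one. \citet{lev26} treated a change of rank two. \citet{mf} allow any rank $\tau$ and multiply the rank-one curve by $\tau$. In contrast, we show that the rank-one curve holds for every rank.

The ingredients of our proof are known. The closest argument is the analysis of the Gaussian sampling mechanism by \citet{alabi}. They work with the eigenvalues of a whitened covariance and obtain $(\epsilon,\delta)$-\DP{} from a relative Frobenius bound, through a tail estimate for the privacy loss. \citet{dmr} use the same eigenvalues for total variation distance. Expanding a logarithm and bounding power sums by the Euclidean norm is familiar from the study of Gaussian quadratic forms; see \citet{lm}. Our observation is that these devices give exactly the curve of \citet{lev25}, with no further estimate. The sensitivity recursion for \SGD{} is the standard one \citep{hrs,wu}, which \citet{mf} also use.

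\citet{flora} identified \LoRA{} updates as random projections of gradients. The discovery that noise-free \LoRA{} is not private is due to \citet{hu}, who observed that the symmetry of $\bA^\top\bA$ can make the outputs on neighboring datasets perfectly distinguishable. They also prove guarantees for noisy variants. Lemma~\ref{lem:merged} uses their obstruction. What we add there is an instance that meets all the hypotheses of \citet{mf}, at every noise level. Lemma~\ref{lem:adaptive} rests on a different obstruction.

\section{Preliminaries}
\paragraph{Basic Notation.}
We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the Euclidean norm of a vector or the spectral norm of a matrix. A matrix with law $\cN(0,\sigma^2\I_{r\times m})$ has independent $\cN(0,\sigma^2)$ entries. For a tuple $\bW=(\bW_1,\dots,\bW_L)$ of matrices, we put $\|\bW\|=\max_\ell\|\bW_\ell\|_F$.

Training runs for $T$ steps with learning rate $\eta>0$. The batch loss $\cL^t$ is the average of the sample loss $l(x;\bW)$ over the records at $b$ distinct positions of the dataset. These positions are fixed in advance; Appendix~\ref{app:useful} covers random batches.

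\paragraph{Differential Privacy.}
Two datasets are neighbors, written $\cD\simeq\cD'$, if one is obtained from the other by replacing a record. For $\alpha>1$ and laws $P,P'$ with densities $p,p'$, the R\'enyi divergence is
\[
D_\alpha(P\|P')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}.
\]
It is infinite if $P$ is not absolutely continuous with respect to $P'$.

\begin{definition}[\citealp{dwork,mironov,bun}]
The following conditions are required for all $\cD\simeq\cD'$. A mechanism $\cM$ is $(\epsilon,\delta)$-\DP{} if $\Pr[\cM(\cD)\in E]\le e^\epsilon\Pr[\cM(\cD')\in E]+\delta$ for every event $E$. It is $(\alpha,\epsilon)$-\RDP{} if $D_\alpha(\cM(\cD)\|\cM(\cD'))\le\epsilon$. It is $(\rho,w)$-\tCDP{} if it is $(\alpha,\rho\alpha)$-\RDP{} for every $\alpha\in(1,w)$.
\end{definition}

Our bounds are expressed through the function
\begin{equation}\label{eq:series}
f_\alpha(t):=\alpha\log(1-t)-\log(1-\alpha t)=\sum_{k\ge2}\frac{\alpha^k-\alpha}{k}\,t^k,\qquad |t|<1/\alpha .
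\end{equation}
The linear terms cancel and all remaining coefficients are positive. In particular,
\[
\varphi(\alpha,\Gamma):=\frac{f_\alpha(1/\Gamma)}{2(\alpha-1)},\qquad 1<\alpha<\Gamma,
\]
is positive and decreases with $\Gamma$.

\section{Dynamics of \LoRA{} with a frozen sketch}
Let the adapters be $n\times m$ matrices with $m\ge n$. Draw $\bA_\ell\sim\cN(0,\frac1r\I_{r\times m})$ and $\bZ_\ell\sim\cN(0,\sigma_g^2\I_{n\times r})$, all independently. Starting from $\bB_\ell^0=0$, \LoRA{} with frozen $\bA_\ell$ computes
\begin{equation}\label{eq:lora}
\bW_\ell^t=\bW_\ell^0+\bB_\ell^t\bA_\ell,\qquad
\bB_\ell^{t+1}=\bB_\ell^t-\eta\,\nabla_{\bW_\ell}\cL^t(\bW^t)\,\bA_\ell^\top .
\end{equation}
Write $\cG_\ell=\sum_{t=0}^{T-1}\nabla_{\bW_\ell}\cL^t(\bW^t)$ for the cumulative gradient. After noise is added, the trained factor and the merged adapter are
\begin{equation}\label{eq:outputs}
\tilde\bB_\ell=-\eta\,(\cG_\ell\bA_\ell^\top+\bZ_\ell),\qquad
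\tilde\bW_\ell=\bW_\ell^0+\tilde\bB_\ell\bA_\ell .
\end{equation}
Plain \LoRA{} is the case $\sigma_g=0$. We consider the following hypotheses.
\begin{itemize}
\item[(H1)] For some $C,\beta>0$ and all $x,\bW,\bW'$, we have $\|\nabla l(x;\bW)\|\le C$ and $\|\nabla l(x;\bW)-\nabla l(x;\bW')\|\le\beta\|\bW-\bW'\|$.
\item[(H2)] For every dataset, layer and run, $\lambda_{\min}(\cG_\ell\cG_\ell^\top)\ge\bar\lambda>0$.
\item[(H3)] $\displaystyle \Gamma:=\frac{\eta\beta\, b\,(\bar\lambda+r\sigma_g^2)}{4C^2T\big((1+\eta\beta)^T-1\big)}>1$.
\end{itemize}
\citet{mf} argue one layer at a time and do not name a norm across layers. We use the maximum norm, under which their layerwise sensitivity recursion is valid. Our counterexamples have $L=1$, where this choice plays no role. Their \LoRA{} lemma is the following statement.

\begin{claim}[refuted in Section~\ref{sec:false}]\label{claim}
Under (H1)--(H3), releasing only $(\tilde\bW_\ell)_{\ell\le L}$ is $(\alpha,rL\tau\varphi(\alpha,\Gamma))$-\RDP{} for all $\alpha\in(1,\Gamma)$, with an integer $\tau\le n$.
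\end{claim}

\section{Random sketching provides \DP{} with no rank factor}
We begin with the mechanism \eqref{eq:sketch}.

\begin{lemma}\label{lem:sketch}
Suppose that for all datasets $\cD$ and all $\cD'\simeq\cD$,
\[
\|\bQ(\cD)\|_F\le B_F,\qquad \|\bQ(\cD)-\bQ(\cD')\|_F\le B_S,\qquad
\lambda_{\min}\big(\bQ(\cD)\bQ(\cD)^\top\big)\ge\bar\lambda\ge0,
\]
and that $\Gamma:=(\bar\lambda+\sigma_g^2/\sigma_A^2)/(2B_FB_S)>1$. Then for every $\alpha\in(1,\Gamma)$, the mechanism \eqref{eq:sketch} is $(\alpha,\epsilon(\alpha))$-\RDP{} with
\[
\epsilon(\alpha)=r\varphi(\alpha,\Gamma)=\frac{r}{2(\alpha-1)}\Big[\alpha\log\big(1-\Gamma^{-1}\big)-\log\big(1-\alpha\Gamma^{-1}\big)\Big].
\]
\end{lemma}

The bound of \citet{mf} is $\tau\epsilon(\alpha)$, where $\tau$ is the rank of the covariance difference. If $\tau=0$ the two laws coincide, so Lemma~\ref{lem:sketch} implies their bound in all cases. The proof uses $2B_FB_S$ only as a bound on the Frobenius sensitivity of $\bQ\bQ^\top$. Setting a column of norm at most $c$ to zero gives sensitivity $c^2$, so the proof also recovers Lemma~1 of \citet{lev25}.

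\paragraph{Sketch of the proof.}
After a linear change of variables, the two sketches have independent entries, with variances $1$ and $1-t_i$ in row $i$. The hypotheses give $\sum_i t_i^2\le\Gamma^{-2}$. A scalar integral shows that the divergence is $\frac r{2(\alpha-1)}\sum_i f_\alpha(t_i)$. Since $\sum_i t_i^k\le\Gamma^{-k}$ for every $k\ge2$, the series \eqref{eq:series} bounds this sum by $f_\alpha(1/\Gamma)$. Appendix~\ref{app:sketch} gives the complete proof.

\medskip
The lemma applies to any cumulative gradient that is computed without using the sketching matrix. This includes ordinary \SGD, which is the iteration whose sensitivity \citet{mf} actually bound.

\begin{lemma}\label{lem:sgd}
Let $\cG_\ell$ be the cumulative gradient along the iteration $\bW^{t+1}=\bW^t-\eta\nabla\cL^t(\bW^t)$, and assume (H1)--(H3) for this $\cG_\ell$. Then releasing $(\cG_\ell\bA_\ell^\top+\bZ_\ell)_{\ell\le L}$ is $(\alpha,rL\varphi(\alpha,\Gamma))$-\RDP{} for every $\alpha\in(1,\Gamma)$.
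\end{lemma}

\begin{corollary}\label{cor:tcdp}
If $\Gamma>5/2$, the release in Lemma~\ref{lem:sgd} is $\big(rL/(2\Gamma^2),\,2\Gamma/5\big)$-\tCDP.
\end{corollary}

The constants are those of \citet{lev25}. The first parameter is $n$ times smaller than in the corresponding corollary of \citet{mf}.

\section{\LoRA{} does not inherit the privacy of the sketch}\label{sec:false}
Claim~\ref{claim} differs from Lemma~\ref{lem:sgd} in two respects. First, it releases the sketch multiplied by $\bA_\ell$. The original argument treats this product as post-processing. However, post-processing may not reuse the secret randomness of the mechanism. The resulting failure appears after a single step, when the gradient is still independent of $\bA_\ell$.

\begin{lemma}\label{lem:merged}
Fix $m\ge n\ge2$, $r\ge1$, $\sigma_g\ge0$ and $\Gamma_0>1$. There are neighbors $\cD\simeq\cD'$ and linear losses indexed by $K>0$, each satisfying (H1)--(H3) with $L=T=1$ and $\Gamma\ge\Gamma_0$, such that for every $\alpha>1$,
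\[
D_\alpha\big(\tilde\bW(\cD)\,\|\,\tilde\bW(\cD')\big)\to\infty\qquad\text{as }K\to\infty .
\]
If $\sigma_g=0$, the two laws are mutually singular for every $K$.
\end{lemma}

For $\alpha<\Gamma_0$, Claim~\ref{claim} would bound all these divergences by $rn\varphi(\alpha,\Gamma_0)$. \emph{The claim is therefore false at every rank and every noise level.} Taking $\Gamma_0>5/2$ also refutes the \tCDP{} guarantee derived from it.

Second, from step $t=1$ on, the gradients in \eqref{eq:lora} depend on $\bA_\ell$. The product $\cG_\ell\bA_\ell^\top$ then need not be Gaussian. This breaks privacy even if both $\bA_\ell$ and the merged adapter are withheld.

\begin{lemma}\label{lem:adaptive}
Fix $m\ge n\ge1$, $r\ge1$ and $\Gamma_0>1$, and let $\sigma_g=0$. There are a convex loss satisfying (H1)--(H3) with $L=1$, $T=2$ and $\Gamma\ge\Gamma_0$, neighbors $\cD\simeq\cD'$, and an event $E$ such that
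\[
\Pr[\tilde\bB(\cD)\in E]=p_r>0,\qquad \Pr[\tilde\bB(\cD')\in E]=0,\qquad p_r\ge1-8/r .
\]
Hence releasing $\tilde\bB$ alone has infinite R\'enyi divergence at every order $\alpha>1$, and is not $(\epsilon,\delta)$-\DP{} for any finite $\epsilon$ and $\delta<p_r$.
\end{lemma}

When $\sigma_g>0$, standard output perturbation \citep{wu} does apply to the true \LoRA{} iteration. Define
\begin{equation}\label{eq:S}
S(C,\beta):=\frac{2C}{b}\sum_{t=0}^{T-1}(1+\eta\beta)^t=\frac{2C}{b}\cdot\frac{(1+\eta\beta)^T-1}{\eta\beta}.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume (H1) and $\sigma_g>0$. Fix public matrices $\bA_\ell$, chosen independently of the data, with $\|\bA_\ell\|_2\le\kappa$ for some $\kappa>0$. Then for every $\alpha>1$, releasing all the outputs \eqref{eq:outputs} of \LoRA{} is
\[
\Big(\alpha,\ \frac{\alpha L\,S(\kappa C,\kappa^2\beta)^2}{2\sigma_g^2}\Big)\text{-\RDP}.
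\]
\end{lemma}

This guarantee needs no eigenvalue hypothesis. It comes entirely from the added noise.

\section{Conclusion}
The privacy of Gaussian sketching under Frobenius sensitivity follows from the positivity of the coefficients in one power series. This shortens the proof and removes the dependence on the rank of the perturbation. The argument requires the sketching matrix to be used only once. \LoRA{} uses it again, both to compute later gradients and to form the model, and either use can reveal a record. Any empirical resistance of plain \LoRA{} to membership inference therefore needs an explanation other than Claim~\ref{claim}.

\appendix
\section{Useful results}\label{app:useful}
We use three standard properties of R\'enyi divergence \citep{veh,mironov}.
\begin{itemize}
\item[(R1)] Applying one fixed measurable map to both laws cannot increase $D_\alpha$. In particular, invertible linear maps preserve it, and $e^{(\alpha-1)D_\alpha(P\|P')}\ge P(E)^\alpha P'(E)^{1-\alpha}$ for every event $E$ with $P(E)>0$.
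\item[(R2)] $D_\alpha$ is additive over product laws.
\item[(R3)] $D_\alpha\big(\cN(v,\sigma^2\I)\,\|\,\cN(v',\sigma^2\I)\big)=\alpha\|v-v'\|_2^2/(2\sigma^2)$.
\end{itemize}
Our upper bounds extend to batches drawn independently of the data, $\bA_\ell$ and $\bZ_\ell$. If the batch schedule is released too, then $e^{(\alpha-1)D_\alpha}$ is the average of its values for fixed schedules. By (R1), discarding the schedule cannot increase it.

\begin{lemma}[Sensitivity of \SGD]\label{lem:sens}
Under (H1), the cumulative gradient of ordinary \SGD{} from a fixed starting point satisfies $\|\cG(\cD)\|\le TC$ and $\|\cG(\cD)-\cG(\cD')\|\le S(C,\beta)$ for $\cD\simeq\cD'$.
\end{lemma}
\begin{proof}
The first bound is the triangle inequality. Let $d_t$ be the distance between the two runs at step $t$. Replacing a record moves a batch gradient at a fixed point by at most $2C/b$. Hence $d_0=0$ and $d_{t+1}\le(1+\eta\beta)d_t+2\eta C/b$, so $d_T\le\eta S(C,\beta)$. Finally, $\cG=(\bW^0-\bW^T)/\eta$.
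\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
\begin{proof}
Write $\bQ=\bQ(\cD)$ and $\bQ'=\bQ(\cD')$. The $r$ columns of $\cM(\cD)$ are independent with law $\cN(0,\bS)$, where $\bS=\sigma_A^2\bQ\bQ^\top+\sigma_g^2\I$. Define $\bS'$ likewise. Diagonalize
\[
\bS^{-1/2}(\bS-\bS')\bS^{-1/2}=\mathbf U\operatorname{diag}(t_1,\dots,t_n)\mathbf U^\top
\]
with $\mathbf U$ orthogonal. Since $\bQ\bQ^\top-\bQ'\bQ'^\top=\bQ(\bQ-\bQ')^\top+(\bQ-\bQ')\bQ'^\top$,
\[
\Big(\sum_i t_i^2\Big)^{1/2}\le\frac{\|\bS-\bS'\|_F}{\lambda_{\min}(\bS)}
\le\frac{2\sigma_A^2B_FB_S}{\sigma_A^2\bar\lambda+\sigma_g^2}=\frac1\Gamma .
\]
Thus $|t_i|\le1/\Gamma<1/\alpha$, and $\sum_i t_i^k\le\Gamma^{2-k}\sum_i t_i^2\le\Gamma^{-k}$ for every $k\ge2$.

Multiply both sketches on the left by $\mathbf U^\top\bS^{-1/2}$. Their entries become independent, and those in row $i$ have laws $\cN(0,1)$ and $\cN(0,1-t_i)$ respectively. For the densities $p,p'$ of these two laws,
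\[
\int p^\alpha(p')^{1-\alpha}
=\frac{(1-t_i)^{(\alpha-1)/2}}{\sqrt{2\pi}}\int_\R\exp\Big(-\frac{1-\alpha t_i}{1-t_i}\cdot\frac{x^2}2\Big)\,dx
=\frac{(1-t_i)^{\alpha/2}}{(1-\alpha t_i)^{1/2}}=e^{f_\alpha(t_i)/2}.
\]
By (R1), (R2) and \eqref{eq:series},
\[
\frac{2(\alpha-1)}r\,D_\alpha\big(\cM(\cD)\|\cM(\cD')\big)
=\sum_i f_\alpha(t_i)
=\sum_{k\ge2}\frac{\alpha^k-\alpha}k\sum_i t_i^k
\le f_\alpha(1/\Gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sgd}}
\begin{proof}
Each $\cG_\ell$ is a deterministic function of the dataset. By Lemma~\ref{lem:sens}, Lemma~\ref{lem:sketch} applies to it with $B_F=TC$, $B_S=S(C,\beta)$ and $\sigma_A^2=1/r$. These values give the $\Gamma$ of (H3). The $L$ sketches are independent, so their divergences add by (R2).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tcdp}}
\begin{proof}
We have $(\alpha^k-\alpha)/(\alpha-1)=\alpha+\dots+\alpha^{k-1}\le(k-1)\alpha^{k-1}$. For $\alpha/\Gamma\le2/5$, the series \eqref{eq:series} therefore gives
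\[
\frac{2\Gamma^2}{\alpha}\,\varphi(\alpha,\Gamma)
\le\sum_{k\ge2}\frac{k-1}k\Big(\frac25\Big)^{k-2}
\le\frac12+\frac4{15}+\frac3{25}+\sum_{j\ge3}\Big(\frac25\Big)^j=\frac{149}{150}<1.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merged}}
\begin{proof}
A dataset consists of $b$ records $x\in[0,1]$, with mean $\gamma$. Take one full-batch step from $\bW^0=0$ with $\eta=1$ and
\[
l(x;\bW)=K\Big(xW_{12}+\sum_{i=1}^nW_{ii}\Big).
\]
Then (H1) holds with $C=K\sqrt{n+1}$ and $\beta=1$. The matrix $K^{-2}\cG\cG^\top$ is block diagonal, with blocks
$\left(\begin{smallmatrix}1+\gamma^2&\gamma\\ \gamma&1\end{smallmatrix}\right)$ and $\I_{n-2}$. The first block has determinant $1$ and trace at most $3$, so (H2) holds with $\bar\lambda=K^2/3$. Hence $\Gamma\ge b/(12(n+1))$. Fix $b\ge12(n+1)\Gamma_0$.

By \eqref{eq:outputs}, $\tilde\bW=-\cG\bA^\top\bA-\bZ\bA$. Since $\bA^\top\bA$ is symmetric,
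\[
\tilde W_{21}-\tilde W_{12}=K\gamma\,(\bA^\top\bA)_{22}+\xi,\qquad \xi:=(\bZ\bA)_{12}-(\bZ\bA)_{21}.
\]
Here $(\bA^\top\bA)_{22}>0$ almost surely, and neither it nor $\xi$ depends on $K$ or on the data.

Let $\cD$ consist of zeros, and obtain $\cD'$ by changing one record to $1$. Their means are $0$ and $1/b$. As $K\to\infty$, the probability of $\{\tilde W_{21}-\tilde W_{12}\le\sqrt K\}$ tends to $1$ under $\cD$ and to $0$ under $\cD'$. By (R1), the divergence tends to infinity. If $\sigma_g=0$, then $\xi=0$, and $\{\tilde W_{21}=\tilde W_{12}\}$ has probability $1$ under $\cD$ and $0$ under $\cD'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adaptive}}
\begin{proof}
A dataset consists of $b$ records $x\in[1/2,1]$, with mean $\gamma$. Take two full-batch steps from $\bW^0=0$ with $\eta=2$ and
\[
l(x;\bW)=x\int_0^{W_{11}}h(w)\,dw+\sum_{i=2}^nW_{ii},\qquad
h(w)=\begin{cases}0,&w\le-4,\\ 2/\sqrt{-w}-1,&-4\le w\le-1,\\ 1,&w\ge-1.\end{cases}
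\]
The function $h$ is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. So $l$ is convex, and (H1) holds with $C=\sqrt n$ and $\beta=1$. The $n\times m$ matrix $\cG$ is diagonal, with entries $\gamma(1+h(W^1_{11})),2,\dots,2$. Thus (H2) holds with $\bar\lambda=1/4$ for every $\bA$, and $\Gamma=b/(128n)$. Fix $b\ge128n\Gamma_0$.

Let $a\in\R^r$ be the first column of $\bA$, and put $u=\sqrt{2\gamma}\,\|a\|_2$. The first step gives $W^1_{11}=-u^2$. The first row of $\tilde\bB$ is therefore $-2\gamma(1+h(-u^2))a^\top$. Its norm is $\sqrt{2\gamma}\,\psi(u)$, where
\[
\psi(u)=u\big(1+h(-u^2)\big)=\begin{cases}2u,&0\le u\le1,\\ 2,&1\le u\le2,\\ u,&u\ge2.\end{cases}
\]

Let $\cD$ consist of ones, and obtain $\cD'$ by changing one record to $1/2$. Let $E$ be the event that the first row has norm $2\sqrt2$. Under $\cD'$ we have $\gamma<1$, so $E$ forces $u=2/\sqrt\gamma$, which has probability zero. Under $\cD$ we have $\gamma=1$, so $E$ has probability
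\[
p_r=\Pr[1\le u\le2]=\Pr\big[\tfrac12\le\|a\|_2^2\le2\big]>0 .
\]
Since $\|a\|_2^2$ has mean $1$ and variance $2/r$, Chebyshev's inequality gives $p_r\ge1-8/r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
For fixed $\bA_\ell$, the iteration \eqref{eq:lora} is ordinary \SGD{} in the variable $\bB=(\bB_\ell)_\ell$. Its sample gradient $(\nabla_{\bW_\ell}l\,\bA_\ell^\top)_\ell$ has norm at most $\kappa C$ and is $\kappa^2\beta$-Lipschitz in $\bB$. By Lemma~\ref{lem:sens}, the tuple $(\cG_\ell\bA_\ell^\top)_\ell$ has Euclidean sensitivity at most $\sqrt L\,S(\kappa C,\kappa^2\beta)$. Now (R3) gives the stated bound for $(\cG_\ell\bA_\ell^\top+\bZ_\ell)_\ell$. Because the $\bA_\ell$ are fixed, the outputs \eqref{eq:outputs} are a fixed function of this tuple, and (R1) applies.
\end{proof}

\end{document}
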